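# Envy-free Policy Teaching with Memory: Undecidability and an Uncomputable Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to teach one policy fairly to agents who differ in patience, using bonuses only. Gan, Majumdar, Radanovic, and Singla showed that this can be impossible when bonuses depend only on the current state and action. We let bonuses depend on the history, and find that the answer turns on when envy is evaluated. 1) If agents compare their programs once, at the start, one bit of memory always suffices and the price of fairness is polynomial. 2) If they compare after every history, envy-freeness forces equal treatment, and the existence of a fair solution is undecidable. This holds for fifteen agents with identical rewards, for every choice of distinct rational discount factors above an explicit threshold, and even for approximate incentives. 3) On instances that have a fair solution of the second kind, the price of fairness and the memory needed exceed every computable function of the input size. With only two discount factors, a linear program settles existence up to an arbitrarily small loss in the incentives.

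## 1 Introduction

A teacher can steer an agent in a Markov decision process (MDP) by paying for desired actions. With several agents, different payments invite envy. Gan et al. [1] formalized this problem for adjustments that depend on the current state and action. They showed that optimal fair adjustments are efficiently computable, and that their price is polynomial if penalties are allowed or the agents share a discount factor. In the remaining case, with bonuses only and different discount factors, they gave an instance with no fair solution.

This case is a natural one. A learning app can award credits but can hardly fine its users, and some users will work for next month's prize while others respond only to today's. Such an app is also not limited to a fixed price list: it can reward streaks, defer a prize, or change its offer after a lapse. We ask what fair teaching can achieve when all these instruments are available.

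### 1.1 Approach and Results

We keep the model of [1], require non-negative adjustments, and allow them to depend on the history. We then revisit its three questions.

- *Existence of a Fair Solution.* One bit of memory removes the impossibility result of [1] if envy is evaluated at the start. If it is evaluated after every history, all three fairness notions of [1] reduce to paying everyone by the same rule.
- *Computation.* Our main result is that no algorithm decides whether such a common rule exists. The MDP is finite and fully observed, the target policy is given, and the agents differ only in their fixed discount factors. The result also covers a single learner whose discount factor is only known to lie in an interval such as $[0.5,0.9]$.
- *Price of Fairness.* The price of initial envy-freeness is polynomial, and we determine its order. The price of equal treatment has no computable bound. The latter also holds for cumulative payments, the cost measure whose analysis [1] left open.

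Envy-freeness and equal treatment have the same complexity and the same asymptotic price in [1]. With memory, the first is always achievable at a moderate price, while the second is beyond any algorithm.

### 1.2 Related Work

**Policy Teaching** Teaching through reward modification goes back to Zhang and Parkes [2]. Designing a Markov reward for a given target is a convex problem [1, 4]. Hardness is known when the teacher also chooses the target [3], or when rewards must come from a finite set [4]. Sowerby et al. [5] study the range of discount factors for which a Markov reward induces a policy. Pitis [6] and Bahmani et al. [7] show that aggregating diverse time preferences requires memory.

**History Dependence and Undecidability** Undecidability is known for discounted planning with hidden states [10] or hidden transition functions [11]. The optimal value remains approximable in both settings. Optimal history-dependent correlated equilibria are also approximable once incentives are slightly relaxed [9]. Our problem stays undecidable under such a relaxation.

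We borrow the encoding of word equality by matrix products from work on matrix semigroups and probabilistic automata [13, 14]. The six-dimensional vector in Lemma A.1 is essentially that of Rote [12]. The new step is to make incentive constraints carry out these products. We also use the counterexample of [1] as a building block, and self-generating sets [8] in the algorithm for two discount factors.

## 2 Preliminaries

There are $n$ agents who act separately in copies of an MDP with finite state set $S$, finite action set $A$, and initial distribution $\mathbf z$. The probabilities $P(s,a,\cdot)$ sum to at most one. The missing mass leads to a terminal state where, as in [1], nothing more is paid. Agent $i$ has reward function $R_i$ and discount factor $\gamma_i\in(0,1)$. Let $\Gamma$ be the set of discount factors, $\lambda=\max_i 1/(1-\gamma_i)$, and $m=|S||A|$. The target policy $\pi^\star:S\to A$ is given. Any other action is a *deviation*.

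A *history* $h=(s_0,a_0,\dots,s_t)$ starts at any state and uses transitions of positive probability. Its last state is $s_h$. For a function $f$ on histories, let
$$(P_af)(h)=\sum_{s'}P(s_h,a,s')f(h,a,s'),$$
and write $P_\star$ when $a=\pi^\star(s_h)$.

### 2.1 Single-agent Teaching with Memory

An *adjustment* is a bounded function $\delta(h,a)\ge0$ that is added to the reward. It is *Markov* if it depends only on $(s_h,a)$. It has *finite memory* if it depends in addition only on the state of a finite automaton reading $h$. Its *stream* is $b(h)=\delta(h,\pi^\star(s_h))$. For any bounded $b$, define the *value* and the *margin*
$$B_\gamma[b]=\sum_{t\ge0}\gamma^tP_\star^tb,\qquad D_\gamma[b](h,a)=B_\gamma[b](h)-\gamma\,(P_aB_\gamma[b])(h).$$
Comparing the coefficients of $P_\star^tb$ gives
$$B_\beta[b]=B_\alpha[b]+(\beta-\alpha)\sum_{t\ge1}\beta^{t-1}P_\star^tB_\alpha[b].\tag{1}$$

**Incentive Constraints** Let $V_i(h\mid\delta)$ and $Q_i(h,a\mid\delta)$ be the V- and Q-values of $\pi^\star$ under the adjusted rewards. Let $V_i(s)$ and $Q_i(s,a)$ be the unadjusted values. Gan et al. require incentives at every state, and we require them at every history. Thus $\delta$ is *feasible* for agent $i$ if $V_i(h\mid\delta)\ge Q_i(h,a\mid\delta)+\epsilon$ for all $h$ and all deviations $a$. Equivalently,
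$$D_{\gamma_i}[b](h,a)\ge\delta(h,a)+c_i(s_h,a),\qquad c_i(s,a):=\epsilon+Q_i(s,a)-V_i(s).\tag{2}$$
We take $\epsilon>0$ unless stated otherwise. Setting the bonuses for deviations to zero preserves feasibility.

One agent can always be taught. Take $v\ge0$ with $(1-\gamma_i)v\ge\max c_i$, and use the Markov stream
$$b(s)=v\Big(1-\gamma_i\sum_{s'}P(s,\pi^\star(s),s')\Big).\tag{3}$$
Its value is $v$ everywhere, so its margins are at least $(1-\gamma_i)v$.

**Cost Measures** The *norm cost* is
$$\|\delta\|=\Big(\sum_{s,a}\ \sup_{h:s_h=s}\delta(h,a)^2\Big)^{1/2},$$
which agrees with the cost in [1] on Markov adjustments. The *cumulative payment* to agent $i$ is $\mathbb E_{s\sim\mathbf z}B_{\gamma_i}[b](s)$.

## 3 Teaching Multiple Agents and Persistent EFness

A *scheme* $(\delta_i)_{i\in[n]}$ is feasible if each $\delta_i$ is feasible for agent $i$. Its cost is the sum of the individual costs. Let $U_i(h\mid\delta)$ be the best value agent $i$ can obtain from $h$ under $\delta$, over all policies. An argument $\mathbf z$ denotes the average over initial states.

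**Definition 3.1 (Fairness notions [1]).** A scheme is *weakly envy-free* (WEF) if $V_i(\mathbf z\mid\delta_i)\ge V_i(\mathbf z\mid\delta_j)$ for all $i,j$. It is *envy-free* (EF) if $V_i(\mathbf z\mid\delta_i)\ge U_i(\mathbf z\mid\delta_j)$ for all $i,j$. It is *strongly envy-free* (SEF) if all $\delta_i$ are equal.

**Definition 3.2 (Persistence).** A scheme is *persistently* WEF or EF if the corresponding inequalities hold with every history $h$ in place of $\mathbf z$.

A feasible SEF scheme is persistently EF by the one-step deviation principle, and hence persistently WEF. The converse holds up to payments for deviations.

**Theorem 3.3.** *In a persistently WEF scheme, all agents have the same stream.*

*Proof.* Let $\gamma_i\le\gamma_j$ and $d=b_i-b_j$. Persistent WEF gives $B_{\gamma_i}[d]\ge0\ge B_{\gamma_j}[d]$ at every history. By (1), the first inequality implies $B_{\gamma_j}[d]\ge B_{\gamma_i}[d]$. Hence $B_{\gamma_i}[d]=0$, and $d=(I-\gamma_iP_\star)B_{\gamma_i}[d]=0$. □

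So persistent WEF, persistent EF, and SEF have the same solvable instances and the same optimal costs. We state our results for SEF.

**Definition 3.4 (Universal stream).** A bounded $b\ge0$ is *universal for $\Gamma$* if $D_\gamma[b](h,a)\ge1$ for all $\gamma\in\Gamma$, all histories $h$, and all deviations $a$.

By (2), a large multiple of a universal stream gives a feasible SEF scheme for any rewards and any $\epsilon$. Conversely, consider *unit rewards*, under which every agent earns $0$ for the target action and $1$ for a deviation. Here $c_i=1+\epsilon$. So for every $\epsilon>-1$, the stream of a feasible SEF scheme is $1+\epsilon$ times a universal stream.

## 4 Existence of Fair Solutions

**Theorem 4.1.** *For arbitrary rewards and discount factors, there is a feasible EF scheme with one bit of memory.*

*Proof.* We use a trigger scheme. For each $j$, take an adjustment $\widehat\delta_j$ that is feasible for $j$ and pays nothing for deviations. Let $C$ bound all their entries. Define $\delta_j$ to pay $2\lambda C$ for the target action at histories without a deviation, and to agree with $\widehat\delta_j$ otherwise. With the choice (3), this uses one bit.

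Let $U_i(s)$ be the unadjusted optimal value. Since $\widehat\delta_i\ge0$ makes $\pi^\star$ optimal, we have $U_i(s_h)\le V_i(h\mid\widehat\delta_i)$. Hence every deviation $a$ satisfies
$$R_i(s,a)+\gamma_i(P_aU_i)(s)+\epsilon\le V_i(s\mid\widehat\delta_i)\le V_i(s)+\lambda C.$$
Under any $\delta_j$, the bonuses after a first deviation are worth at most $\lambda C$. A first deviation at $h$ therefore gives agent $i$ at most
$$V_i(s_h)+2\lambda C-\epsilon\le V_i(h\mid\delta_j)-\epsilon,$$
whatever the agent does afterwards. So never deviating is optimal for $i$ under every $\delta_j$, and its value does not depend on $j$. This proves EF, as well as feasibility before the first deviation. Later feasibility is inherited from $\widehat\delta_i$. □

For SEF, the following quantities matter:
$$\bar\gamma=\max\Gamma,\qquad\sigma=\max_{\gamma\in\Gamma}\gamma(1-\gamma),\qquad\kappa=\frac{\sigma\bar\gamma}{1-\bar\gamma}.$$
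The next observation explains the hypothesis on $\kappa$ in our main theorem.

**Proposition 4.2.** *If $\kappa<1$, a universal Markov stream always exists.*

*Proof.* Choose $r$ with $\bar\gamma/(1-\bar\gamma)<r<1/\sigma$. Let $b(s)=1-t(s)+r\,t(s)$, where $t(s)$ is the probability that the target action terminates. In expectation, this pays $r$ for the last step and $1$ for each earlier step. So $B_\gamma[b]$ lies between $r$ and $1/(1-\gamma)$. Each of these two numbers exceeds $\gamma$ times the other, so all margins are positive. Scaling $b$ completes the proof. □

## 5 Computing a Fair Solution

Call $\Gamma\subset(0,1)$ *diverse* if it is a finite set of rationals or a closed interval with rational endpoints, has at least fifteen elements, and satisfies $\kappa>1$. Examples are $\{0.985,0.986,\dots,0.999\}$ and $[0.5,0.9]$.

An instance of the Post correspondence problem (PCP) is a finite list of pairs $(u_i,v_i)$ of words over two letters. A *solution of length* $t\ge1$ is a sequence of indices with $u_{i_1}\cdots u_{i_t}=v_{i_1}\cdots v_{i_t}$. Whether a solution exists is undecidable [15].

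**Theorem 5.1 (Main theorem).** *Fix a diverse set $\Gamma$. From a PCP instance one can compute an MDP with three actions, rational transition probabilities, an initial state $y_0$, and a target policy, such that the following hold.*

*(a) If the instance has a solution, there is a universal stream with finite memory.*

*(b) If it has no solution of length at most $T$, every universal stream pays at least $2^T$ at every history ending in $y_0$. In particular, if it has no solution, there is no universal stream.*

*Proof sketch.* After a deviation, the teacher must keep paying, and these payments tempt the agents to deviate in the first place. The teacher can reduce one agent's temptation at the expense of another's by moving payments in time. A lower bound on the necessary payment is therefore a weighted sum of incentive constraints, with a vector of weights on the agents at each history.

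We arrange for these weights to evolve by matrix products that encode the PCP instance. A solution opens a small saving, which propagates back to $y_0$. Since $\kappa>1$, we can also make the payment at $y_0$ set the scale of all other payments. The resulting loop has gain exactly one without the saving, so strict incentives are possible only with it. The full proof is in Appendix A. □

**Corollary 5.2.** *Fix a finite diverse $\Gamma$. No algorithm distinguishes the following two cases.*

1. *For all rewards and all $\epsilon$, there is a feasible SEF scheme with finite memory.*
2. *Under unit rewards, no SEF scheme is feasible, even with $\epsilon=-1/2$.*

*Moreover, the memory needed in the first case has no computable bound in terms of the encoding length of the MDP.*

*Proof.* The first claim follows from Theorem 5.1 and the remarks after Definition 3.4. For a fixed memory automaton, the existence of a universal stream is a linear feasibility problem. A computable bound on memory would let us try all automata up to that size and decide PCP. □

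With two discount factors, these cases can be distinguished efficiently. The proof is in Appendix B.

**Theorem 5.3.** *Suppose $|\Gamma|=2$, with any number of agents and rational data. One can construct in polynomial time a system of linear inequalities with the following properties. It is solvable if a feasible SEF scheme exists for $\epsilon$. If it is solvable, a feasible SEF scheme with finite memory exists for every $\epsilon'<\epsilon$.*

## 6 Price of Fairness

The *price of fairness* (PoF) of an instance is the infimum cost of fair feasible schemes divided by that of all feasible schemes. Both may use memory. Let $\mathrm{PoEF}(n,m,\lambda)$ be its supremum for EF and the norm cost, over instances whose parameters are at most $n,m,\lambda$ and whose denominator is positive.

**Theorem 6.1.** *For $n,\lambda\ge2$ and $m\ge4$, we have $\mathrm{PoEF}(n,m,\lambda)=\Theta(\lambda n\sqrt m)$.*

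*Proof.* Apply the proof of Theorem 4.1 to nearly optimal adjustments $\widehat\delta_j$, with $C=\max_j\|\widehat\delta_j\|$. Each $\delta_j$ costs at most $2\lambda C\sqrt m$, which gives the upper bound.

For the lower bound we adapt [1, Lemma C.1]. Scale rewards so that $\epsilon=1/2$, and let all discount factors be $\gamma=1-1/\lambda$. There are $L=\lfloor m/2\rfloor-1$ equally likely initial states and one more state $r$. At an initial state, the target action earns $\epsilon$ and terminates, while the deviation earns $0$ and leads to $r$. At $r$, the deviation earns $-\epsilon$ and terminates. The target action stays at $r$, earning $-1$ for agent 1 and $0$ for the others.

Without fairness, it suffices to pay agent 1 a bonus of $1$ at $r$. Every feasible stream for agent 1 has value at least $\lambda$ at $r$. So each other agent can earn $\gamma\lambda=\lambda-1$ under $\delta_1$. EF then requires that agent's average initial bonus to be at least $\lambda-3/2\ge\lambda/4$. The total cost is at least $(n-1)\lambda\sqrt L/4$. □

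**Theorem 6.2.** *Fix a finite diverse $\Gamma$, with one agent for each discount factor, unit rewards, and $\epsilon=1$. For either cost measure and every computable function $f$, some instance of encoding length $N$ has a feasible SEF scheme with finite memory, while its price of SEF exceeds $f(N)$.*

*Proof.* Take a PCP instance whose shortest solution has length $T+1$, and apply Theorem 5.1. A feasible SEF scheme with finite memory exists. Every feasible SEF scheme pays at least $2^T$ in the first step, so it costs at least $2^T$ under both measures. Without fairness, (3) with $v=2\lambda$ costs at most $2\lambda n\sqrt m$ under both measures. If the price were always at most $f(N)$, we would have $2^T\le2\lambda n\sqrt m\,f(N)$. Searching up to this computable length would decide PCP. □

| Setting | Existence | PoF (norm cost) |
|---|---|---|
| Markov, EF or SEF, one discount factor [1] | always | $\Theta(\lambda^2n\sqrt m)$ |
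| Memory, EF, any discount factors | always | $\Theta(\lambda n\sqrt m)$ |
| Memory, persistent EF or SEF, diverse discount factors | undecidable | no computable bound |

Table 1: Fair teaching with non-negative adjustments.

## 7 Conclusion

Memory makes envy-free teaching by bonuses always possible, provided that agents compare their programs only at the start. Keeping them free of envy throughout amounts to equal treatment. For agents of diverse patience, that requirement is undecidable and its price has no computable bound. The cases of three to fourteen discount factors, and the boundary $\kappa=1$, remain open.

**Limitations** The negative results are worst-case statements. They tolerate large changes in rewards and incentive margins, but use exact transition probabilities. They rely on the requirement that teaching continues after a deviation. They also need termination, as does the counterexample of [1]: if the target policy never terminates, a constant stream is universal.

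## References

[1] J. Gan, R. Majumdar, G. Radanovic, and A. Singla. Envy-free policy teaching to multiple agents. *NeurIPS*, 2022.

[2] H. Zhang and D. C. Parkes. Value-based policy teaching with active indirect elicitation. *AAAI*, 2008.

[3] K. Banihashem, A. Singla, J. Gan, and G. Radanovic. Admissible policy teaching through reward design. arXiv:2201.02185, 2022.

[4] D. Abel et al. On the expressivity of Markov reward. *NeurIPS*, 2021.

[5] H. Sowerby, Z. Zhou, and M. L. Littman. Designing rewards for fast learning. arXiv:2205.15400, 2022.

[6] S. Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*, 2023.

[7] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[8] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58, 1990.

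[9] J. Gan and R. Majumdar. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.

[10] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[11] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[12] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

[13] M. S. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 49, 1970.

[14] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36, 2003.

[15] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS*, 52, 1946.

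## A Undecidability

We pass from words to matrices, then to inequalities on a tree, and finally to an MDP.

### A.1 From Words to Matrices

A *matrix program* is a finite directed graph with a start vertex. Each vertex $q$ carries a $7\times7$ zero-one matrix $Z_q$ with no zero row. Some vertices are *tests*, and these carry the identity. A *run* is a walk $q_1,\dots,q_t$ from the start vertex, and its *vector* is $w=Z_{q_t}\cdots Z_{q_1}\mathbf 1$. The run *accepts* if $q_t$ is a test and $w_1+w_2<w_3$. The *spread* of a positive vector is its largest entry divided by its smallest.

**Lemma A.1.** *From a PCP instance one can compute a matrix program and an integer $\Lambda$ bounding the spread of all run vectors. If the instance has a solution, some run accepts. An accepting run of length $t$ yields a solution of length at most $t$.*

*Proof.* Use the alphabet $\{1,3\}$. Define $\xi(\varnothing)=2/3$ and $\xi(uj)=(\xi(u)+j)/4$ for a letter $j$. Words ending in $1$ map into $[1/3,1/2]$, and words ending in $3$ map into $[5/6,1]$. Removing the longest common suffix shows that $|\xi(u)-\xi(v)|\ge4^{-|u|}/6$ whenever $u\ne v$.

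With $x=\xi(u)$ and $y=\xi(v)$, let
$$\omega=\omega(u,v)=\big(x^2-16^{-|u|}/36,\ y^2,\ 2xy,\ x,\ y,\ 1\big).$$
All entries lie in $[1/12,2]$, and $\omega_1+\omega_2<\omega_3$ exactly when $u=v$. Moreover,
$$\begin{aligned}
36\,\omega(\varnothing,\varnothing)&=(15,16,32,24,24,36),\\
16\,\omega(uj,v)&=(\omega_1+2j\omega_4+j^2\omega_6,\ 16\omega_2,\ 4\omega_3+8j\omega_5,\ 4\omega_4+4j\omega_6,\ 16\omega_5,\ 16\omega_6),\\
16\,\omega(u,vj)&=(16\omega_1,\ \omega_2+2j\omega_5+j^2\omega_6,\ 4\omega_3+8j\omega_4,\ 16\omega_4,\ 4\omega_5+4j\omega_6,\ 16\omega_6).
\end{aligned}$$
Up to a positive factor, initializing from $\mathbf 1$ and appending a pair of words are thus given by upper triangular non-negative integer matrices with positive diagonal.

Such a matrix can be applied in place, for rows $i=1,\dots,6$ in turn. Copy $w_i$ to the spare coordinate $w_7$. Then add $w_7$ and $w_{i+1},\dots,w_6$ to $w_i$ as often as needed. After the last row, copy $w_6$ to $w_7$. Each copy or addition is a zero-one matrix with no zero row. Call this sequence a *block*.

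The program has an initial block and, for each pair of words, a block followed by a test. The initial block and all tests lead to all pair blocks. The claims about acceptance follow. The spread is at most $24$ between blocks and at most doubles in each step. So $\Lambda=24\cdot2^k$ works, where $k$ is the number of vertices. □

### A.2 From Matrices to Inequalities on a Tree

Fix fifteen rationals in $\Gamma$,
$$\alpha_1<\dots<\alpha_7<\gamma_0<\beta_1<\dots<\beta_7.$$
Let $E^-=\{\alpha_i\}$, $E^+=\{\beta_i\}$, and $E=E^-\cup E^+$.

A *network* is a finite set $\mathcal U$ of *nodes*, one of which is the root. Each node $u$ has an *order* $k_u\in\{0,1,28\}$ and at most two *rules* $(J,C)$. Here $J$ contains at most fourteen of the fixed rationals, and $C$ is a set of non-root nodes. The *unfolding* from a node is the tree in which each copy of $u$ has a child copy of $c$ for every rule $(J,C)$ of $u$ and every $c\in C$.

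Given $p>0$, a *labeling* assigns to each vertex $v$ of an unfolding a real polynomial $x_v$ of degree at most $28$, subject to two conditions. First, its coefficients in degrees above the order of $v$ are non-negative. Second, each rule $(J,C)$ at $v$ satisfies
$$x_v(\gamma)\ge p\gamma\sum_{c\in C}x_{v,c}(\gamma)\qquad\text{for all }\gamma\in J,\tag{4}$$
where $x_{v,c}$ is the label of the corresponding child.

A polynomial is *attainable* at $u$ if it is the top label in a labeling of the unfolding from $u$ that has finitely many nonzero labels, each of degree at most the order of its vertex. The attainable polynomials form a convex cone containing $0$. At order $28$, interpolation lets us specify a label by its values on $E$.

**Lemma A.2.** *From a PCP instance one can compute a network such that the following hold for every $p>0$.*

*(a) If the instance has a solution, the constant $-1$ is attainable at the root.*

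*(b) Suppose it has no solution of length at most $T$, and let $Y\ge0$. If all labels in a labeling from the root are at least $-Y$ on $E$, then $x_{\mathrm{root}}(\bar\gamma)\ge-Y(p|\mathcal U|)^T$.*

*Proof.* Take the matrix program and the bound $\Lambda$ from Lemma A.1. Nodes have order $28$ unless stated otherwise, and we include only the finitely many auxiliary nodes that are used.

**Auxiliary Nodes** For $I\subseteq E$ and $k\ge1$, define $d^{I,k}\in\mathbb R^E$ to equal $\gamma^k(\gamma-\gamma_0)$ on $I$ and zero elsewhere.

The *seed* has order $1$ and the single rule $(\{\gamma_0\},\emptyset)$. Its label is convex on $[0,\infty)$ and non-negative at $\gamma_0$. So it is at least $t(\gamma-\gamma_0)$, where $t$ is its derivative at $\gamma_0$. Conversely, $t(\gamma-\gamma_0)$ is attainable for every real $t$.

The *line node* $\ell(I,k)$ has rules $(I,\{\ell(I,k-1)\})$ and $(E\setminus I,\emptyset)$, where $\ell(I,0)$ is the seed. Its *direction* is $d^{I,k}$. By induction on $k$, each of its labels dominates some real multiple of this direction on $E$, and every real multiple is attainable.

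Let $I_*=\{\beta_2,\beta_3,\alpha_3\}$ and $d_*=d^{I_*,1}$. The *ray node* has rules $(I_*,\{\text{seed}\})$ and $(E\setminus\{\alpha_3\},\emptyset)$. The vector $d_*$ is attainable there. Every label dominates $td_*$ on $E$ for some $t\ge0$. Indeed, if the seed has negative slope at $\gamma_0$, then the label is non-negative at $\alpha_3$ too, and $t=0$ works.

**Main Nodes** Let $\eta=\alpha_1^9/(7\Lambda)$. Let $r_i$ be the least non-negative integer such that
$$\theta_i:=\alpha_i\beta_i(\alpha_i/\beta_i)^{r_i}\le\eta.$$
Then $\alpha_1\eta<\theta_i\le\eta$. Put $\Theta=\operatorname{diag}(\theta_i)$, and let $\Pi$ be the cyclic shift $(\Pi w)_i=w_{i+1}$.

Each simulated step will apply an unwanted factor $\Theta$. We cancel it by moving every entry through all seven positions. Since $(\Pi\Theta)^7=\det(\Theta)I$, we have
$$(Z\Pi\Theta)(\Pi\Theta)^6=\det(\Theta)\,Z.\tag{5}$$
Accordingly, replace each program vertex $q$ by a path of seven vertices carrying $\Pi,\dots,\Pi,Z_q\Pi$. The last one is a test if $q$ was.

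For each vertex $g$ of this expanded graph, with matrix $Z$, create two nodes.

- The node $\mathrm{up}(g)$ has rules $(E^+,\emptyset)$ and $(E,C)$. Here $C$ consists of $\mathrm{down}(g)$ and the seven nodes $\ell(\{\alpha_i,\beta_i\},r_i+1)$.
- The node $\mathrm{down}(g)$ has rules $(E^-,\emptyset)$ and $(E,C)$. Here $C$ consists of $\mathrm{up}(g')$ for all successors $g'$ of $g$, the seven nodes $\ell(\{\alpha_i\}\cup\{\beta_j:Z_{ij}=1\},1)$, and the ray node if $g$ is a test.

The root has order $0$ and one rule $(E,C)$. Its set $C$ consists of the up node of the start vertex and all $49$ nodes $\ell(\{\alpha_i,\beta_j\},1)$.

Call the root and the copies of up and down nodes *main vertices*. At a main vertex, let $J_0$ be the set in its childless rule, with $J_0=\emptyset$ at the root.

**Weights** For a positive $\nu\in\mathbb R^E$, write $\langle\nu,x\rangle=\sum_{\gamma\in E}\nu(\gamma)x(\gamma)$. We use the rescaled coordinates
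$$\nu_i^-=\nu(\alpha_i)\,\alpha_i(\gamma_0-\alpha_i),\qquad\nu_i^+=\nu(\beta_i)\,\beta_i(\beta_i-\gamma_0),$$
in which
$$\langle\nu,d^{I,k}\rangle=\sum_{\beta_i\in I}\beta_i^{k-1}\nu_i^+-\sum_{\alpha_i\in I}\alpha_i^{k-1}\nu_i^-.\tag{6}$$

Each main vertex gets an incoming weight $\nu$ and an outgoing weight $\tilde\nu$. The latter is the incoming weight of its main children. They are defined by
$$\begin{aligned}
\text{root:}\quad&\tilde\nu^-=\tilde\nu^+=\mathbf 1,&&\nu(\gamma)=\tilde\nu(\gamma)/\gamma;\\
\text{up:}\quad&\tilde\nu_i^-=\alpha_i\nu_i^-,&&\tilde\nu_i^+=\theta_i\nu_i^-/\beta_i;\\
\text{down:}\quad&\tilde\nu_i^+=\beta_i\nu_i^+,&&\tilde\nu^-=Z\tilde\nu^+.
\end{aligned}$$
All weights are positive. We claim three properties.

- **(W1)** $\tilde\nu$ is orthogonal to the direction of every line child.
- **(W2)** At the down vertex of a test, $\langle\tilde\nu,d_*\rangle<0$ exactly when the corresponding run accepts.
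- **(W3)** $\tilde\nu(\gamma)\le\gamma\nu(\gamma)$ on $E$, with equality outside $J_0$.

Property (W1) follows by substitution in (6).

An up vertex followed by a down vertex maps $(\nu^-,\nu^+)$ to $(Z\Theta\nu^-,\Theta\nu^-)$. By (5), after each group of seven such rounds the minus part is a positive multiple of the run vector. At a test the matrix is $\Pi$, so
$$\langle\tilde\nu,d_*\rangle=\tilde\nu_2^++\tilde\nu_3^+-\tilde\nu_3^-=\tilde\nu_1^-+\tilde\nu_2^--\tilde\nu_3^-.$$
This proves (W2).

The equalities in (W3) hold by definition. For the inequalities, let $\nu$ be the incoming weight of an up vertex. The vector $\nu^-$ is a positive multiple of $(\Pi\Theta)^jw$, where $0\le j\le6$ and $w$ is a run vector or $\mathbf 1$. So its spread is at most $\Lambda\alpha_1^{-6}$. The vector $\nu^+$ is either $\mathbf 1$ or $\Theta$ times the minus part one round earlier, so its spread is at most $\Lambda\alpha_1^{-7}$. Each $\nu_i^-$ is a sum of at most seven entries of $\nu^+$. Therefore
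$$\theta_i\nu_i^-\le7\eta\Lambda\alpha_1^{-7}\nu_i^+\le\beta_i^2\nu_i^+,\qquad(Z\Theta\nu^-)_i\le7\eta\Lambda\alpha_1^{-6}\nu_i^-\le\alpha_i^2\nu_i^-.$$
These are the required inequalities at the up vertex and at the following down vertex.

**Part (a)** Follow an accepting run through the unfolding. We show, backwards, that each non-root main vertex on this path has an attainable label $x$ with $\langle\nu,x\rangle<0$.

The vertex has a child with an attainable label $x'$ satisfying $\langle\tilde\nu,x'\rangle<0$. For the last vertex this is the ray child, by (W2). For the others it is the next main vertex. Each of the seven line directions is nonzero at exactly one point of $J_0$, and these points are distinct. So some linear combination $y$ of them makes $x'+y$ vanish on $J_0$. Label the line children accordingly and all remaining subtrees by zero. Then $x=p\gamma(x'+y)$ on $E$ is attainable, and (W3) and (W1) give
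$$\langle\nu,x\rangle=p\langle\tilde\nu,x'+y\rangle=p\langle\tilde\nu,x'\rangle<0.$$

At the root, the line directions span the hyperplane orthogonal to $\tilde\nu$, because the complete bipartite graph on $E^-$ and $E^+$ is connected. Both the label $x'$ of the main child and the function $-1/(p\gamma)$ have negative inner product with $\tilde\nu$. So, on $E$, that function is a positive multiple of $x'$ plus a combination of line directions. Hence $-1$ is attainable.

**Part (b)** At a main vertex, weight the inequalities (4) of the rule $(E,C)$ by $\tilde\nu(\gamma)/\gamma$. Weight those of the childless rule by $\nu(\gamma)-\tilde\nu(\gamma)/\gamma$. By (W3), the weights are non-negative and the sum is
$$\langle\nu,x_v\rangle\ge p\sum_{c\in C}\langle\tilde\nu,x_{v,c}\rangle.$$
Line children contribute non-negative terms by (W1). If $v$ has depth less than $T$, so does a ray child, by (W2) and Lemma A.1.

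Drop these terms and iterate to depth $T$. There are at most $|\mathcal U|^T$ main vertices at that depth, and weights only decrease along the tree by (W3). So the incoming weight $\nu$ of the root satisfies
$$\langle\nu,x_{\mathrm{root}}\rangle\ge-Y(p|\mathcal U|)^T\|\nu\|_1.$$
The root has order $0$, so its label is non-decreasing on $[0,\infty)$. Thus $x_{\mathrm{root}}(\bar\gamma)\ge\langle\nu,x_{\mathrm{root}}\rangle/\|\nu\|_1$, which proves (b). □

### A.3 From the Tree to an MDP

Labels can be negative, and a rule constrains only some discount factors. In the MDP, bonuses are non-negative and every deviation is open to every agent. We bridge this difference with a base stream whose margin for a rule $(J,C)$ vanishes exactly on $J$. Labels will be perturbations of its values.

*Proof of Theorem 5.1.* Take the network of Lemma A.2.

**Parameters** For each rule $(J,C)$, let
$$q_J(\gamma)=\big(1-\gamma^{29-2|J|}\big)\prod_{g\in J}(1-\gamma/g)^2.$$
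This polynomial has degree $29$, constant term $1$, and leading coefficient at most $-1$. On $(0,1)$ it is non-negative and vanishes exactly on $J$.

Choose an integer $H\ge\bar\gamma^{-2}$ that exceeds every coefficient of every $q_J$ by at least $1$. Set
$$F(\gamma)=1+H(\gamma+\dots+\gamma^{28}),\qquad p=\frac1{2H|\mathcal U|}.$$
For each rule, write
$$F(\gamma)-p|C|\gamma F(\gamma)-q_J(\gamma)=\sum_{t=1}^{29}\phi_t\gamma^t.\tag{7}$$
All $\phi_t$ are positive, since the coefficients of $p|C|\gamma F$ are at most $1/2$. As $\kappa>1$, we can choose $L\ge1$ so that $W=\kappa^L$ is at least $28H$ and at least $2\sum_t\phi_t$ for every rule.

**The MDP** There are three groups of states.

- *Amplifier states* $y_0,\dots,y_L$ and $o_1,\dots,o_L$. The target action terminates at each $y_l$ and stays in place at each $o_l$. For $l\ge1$, one deviation leads from $y_l$ to $o_l$, and one from $o_l$ to $y_{l-1}$. This is the cycle of [1, Figure 2], unrolled.
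- *Delay states* $e_1,\dots,e_{28}$, with $e_0=y_L$. The target action moves from $e_t$ to $e_{t-1}$.
- *Node states* $u^0,\dots,u^{k_u}$ for each node $u$. The target action moves from $u^t$ to $u^{t+1}$ for $t<k_u$. From $u^{k_u}$ it moves to $e_{t-k_u-1}$ with probability $H/W$, for each $t=k_u+1,\dots,28$.

Each rule $(J,C)$ of $u$ is a deviation at $u^0$. It moves to $c^0$ with probability $p$ for each $c\in C$, and to $e_{t-1}$ with probability $\phi_t/W$ for $t=1,\dots,29$. One deviation at $y_0$ moves to $\mathrm{root}^0$ with probability $1/(\bar\gamma F(\bar\gamma))$.

By the choice of parameters, the probabilities of each action sum to at most one. The remaining mass terminates. We pad each state to three actions with deviations that terminate at once.

**The Base Stream** Let $b^0$ pay $\kappa^l$ at $y_l$ and $\sigma\kappa^{l-1}$ at $o_l$. It pays $1$ at $u^0$, and for $t\ge1$ it pays $H$ at $u^t$ and $0$ at $e_t$. Its value is positive everywhere, and equals $W\gamma^t$ at $e_t$ and $F(\gamma)$ at $u^0$. Using (7), its margins are as follows.

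| Deviation | $D_\gamma[b^0]$ |
|---|---|
| rule $(J,C)$ | $q_J(\gamma)$ |
| from $y_0$ to the root | $1-\gamma F(\gamma)/(\bar\gamma F(\bar\gamma))$ |
| from $o_l$ to $y_{l-1}$ | $\kappa^{l-1}\big(\sigma/(1-\gamma)-\gamma\big)$ |
| from $y_l$ to $o_l$ | $\kappa^{l-1}\big(\kappa-\sigma\gamma/(1-\gamma)\big)$ |
| padding | positive |

All of them are non-negative on $\Gamma$.

**Part (a)** Call $(h,a,\gamma)$ *tight* if $D_\gamma[b^0](h,a)=0$. We construct a perturbation whose margins are positive at all tight triples.

Take a labeling that witnesses Lemma A.2(a), and define a signed stream $b^1$ as follows. Whenever play passes from $y_0$ to $\mathrm{root}^0$, start tracking the current vertex $v$ of the unfolding, until play leaves the node states. At a tracked state $u^t$, pay the coefficient of $\gamma^t$ in $x_v$. Pay zero at all other histories. Only finitely many labels are nonzero, so $b^1$ has finite memory.

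The value of $b^1$ is $x_v(\gamma)$ at a tracked $u^0$. It is zero at untracked node states, amplifier states, and delay states. Its margins are therefore non-negative for each rule $(J,C)$ and $\gamma\in J$, and zero for deviations within the amplifier. For the deviation from $y_0$ to the root, the margin is $\gamma/(\bar\gamma F(\bar\gamma))>0$.

Next, let the Markov stream $b^2$ pay $4^lb^0(y_l)$ at $y_l$ and $2\cdot4^{l-1}b^0(o_l)$ at $o_l$. Let it pay $X=3\cdot4^LW$ at every $u^0$, and zero elsewhere. Its margins within the amplifier are positive, because the factor multiplying $b^0$ halves at each deviation. Its value is at most $4^LW$ at each $e_t$ and lies in $[X,X+4^LW]$ at each $u^0$. Since $p|C|\le1/2$, its margin for any rule is at least $X/2-4^LW>0$.

For a large $K_1$, the stream $g=b^2+K_1b^1$ therefore has positive margins at all tight triples. By finite memory, only finitely many pairs of functions
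$$\gamma\mapsto\big(D_\gamma[b^0](h,a),\,D_\gamma[g](h,a)\big)$$
occur, and all are continuous on the compact set $\Gamma$. On the closed subset where the second function is non-positive, the first is bounded away from zero. So for a large $K_2$, all margins of $K_2b^0+g$ are positive, and hence uniformly positive.

This stream is also non-negative for large $K_2$, because $b^1$ is bounded and is nonzero only where $b^0\ge1$. A multiple of it is universal.

**Part (b)** Let $b$ be universal and write $B_\gamma=B_\gamma[b]$. Let $M\ge0$ be the infimum of $b(h)$ over histories ending in $y_0$.

We first show by induction that $b\ge\kappa^lM$ at every history ending in $y_l$. Choose $\alpha\in\Gamma$ with $\alpha(1-\alpha)=\sigma$. At every history ending in $o_l$, the deviation to $y_{l-1}$ gives $B_\alpha\ge\alpha\kappa^{l-1}M$. The target policy stays at $o_l$, so (1) yields
$$B_{\bar\gamma}\ge\alpha\kappa^{l-1}M\Big(1+\frac{\bar\gamma-\alpha}{1-\bar\gamma}\Big)=\frac{\sigma\kappa^{l-1}M}{1-\bar\gamma}$$
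at these histories. The deviation from $y_l$ to $o_l$ now gives $b\ge\kappa^lM$ at $y_l$.

Consequently, at any history ending in $e_t$, the polynomial $B_\gamma-MW\gamma^t$ has degree at most $t$ and non-negative coefficients. For a history $h$ ending in $u^0$, put
$$x_h(\gamma)=B_\gamma(h)-MF(\gamma).$$
This polynomial has degree at most $28$, and its coefficients above degree $k_u$ are non-negative. It is at least $-MF(\bar\gamma)$ on $E$. If $a$ is the deviation for a rule $(J,C)$, then (7) gives
$$0\le D_\gamma[b](h,a)\le x_h(\gamma)-p\gamma\sum_{c\in C}x_{(h,a,c^0)}(\gamma)+Mq_J(\gamma).$$
The last term vanishes on $J$. So, starting from any history that ends in $\mathrm{root}^0$, these polynomials form a labeling.

Let $h$ end in $y_0$, and let $h'$ extend it by the deviation to $\mathrm{root}^0$. Since $p|\mathcal U|\le1/2$, Lemma A.2(b) gives $x_{h'}(\bar\gamma)\ge-2^{-T}MF(\bar\gamma)$. The margin of this deviation at $\bar\gamma$ is at least one, so
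$$b(h)\ge1+\frac{B_{\bar\gamma}(h')}{F(\bar\gamma)}\ge1+M-2^{-T}M.$$
Taking the infimum over $h$ gives $M\ge2^T$. □

## B Two Discount Factors

*Proof of Theorem 5.3.* Let $\Gamma=\{\alpha,\beta\}$ with $\alpha<\beta$. Put $G=\operatorname{diag}(\alpha,\beta)$, $\mathbf e_\alpha=(1,0)$, and $\mathbf e_\beta=(0,1)$. Write $P_{ss'}=P(s,\pi^\star(s),s')$. Sums weighted by $P_{ss'}$ range over the *successors* of $s$, the states with $P_{ss'}>0$.

Let $d_s\in\{0,\dots,|S|-1,\infty\}$ be the supremum of the lengths of successor paths from $s$. Set $\tau_s=(\alpha/\beta)^{d_s}$, which is zero if $d_s=\infty$. Define
$$N_s=\{\nu\in\mathbb R^2:t\nu_1+\nu_2\ge0\text{ for all }t\in[\tau_s,1]\}.$$
This cone has *generators* $(1,-\tau_s)$, $(1,0)$, $(0,1)$, and $(-1,1)$. Consecutive generators bound three *sectors*, the first of which is a ray if $\tau_s=0$.

We have $\tau_s=1$ if $s$ has no successor, and $\tau_s=(\alpha/\beta)\min_{s'}\tau_{s'}$ over the successors otherwise. Hence
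$$N_s=\{\nu:\nu\cdot\mathbf 1\ge0\text{ and }G\nu\in N_{s'}\text{ for all successors }s'\}.\tag{8}$$
Moreover, $G$ maps each sector of $N_s$ into the corresponding sector of $N_{s'}$.

**The Inequalities** The unknowns are non-negative values $f_s(\nu)$ at the generators of $N_s$, extended linearly on each sector. We require
$$f_s(1,0)\ge f_s(1,-\tau_s)+\tau_sf_s(0,1),\qquad f_s(0,1)\ge f_s(1,0)+f_s(-1,1),\tag{9}$$
$$f_s(\nu)\ge\sum_{s'}P_{ss'}f_{s'}(G\nu)\quad\text{for each generator }\nu,\tag{10}$$
$$f_s(\mathbf e_{\gamma_i})\ge c_i(s,a)+\gamma_i\sum_{s'}P(s,a,s')f_{s'}(\mathbf e_{\gamma_i})\quad\text{for each }i\text{ and deviation }a.\tag{11}$$
This linear system has polynomial size. Condition (9) says that $f_s$ is concave.

**Necessity** Given a feasible SEF scheme, let $B(h)=(B_\alpha(h),B_\beta(h))$ be the values of its stream. Define $g_s(\nu)=\inf_{h:s_h=s}\nu\cdot B(h)$. A payment $t\le d_s$ steps ahead contributes a non-negative multiple of $((\alpha/\beta)^t,1)$ to $B(h)$, so $g_s\ge0$ on $N_s$.

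Let $f_s$ agree with $g_s$ at the generators. Since $g_s$ is superadditive and positively homogeneous, (9) holds and $g_s\ge f_s$. The Bellman equation $B=b\mathbf 1+GP_\star B$ then gives (10), and (2) gives (11).

**Sufficiency** Given a solution, let
$$K_s=\{w\in\mathbb R^2:\nu\cdot w\ge f_s(\nu)\text{ for all }\nu\in N_s\}.$$
By concavity, $\inf_{w\in K_s}\nu\cdot w$ equals $f_s(\nu)$ on $N_s$ and $-\infty$ elsewhere. By (9), the point $k_s=(f_s(1,0),f_s(0,1))$ belongs to $K_s$ and is its coordinatewise least element.

Inequality (10) extends to all of $N_s$ by linearity on sectors. Comparing support functions and using (8), we obtain the inclusion of polyhedra
$$K_s\subseteq\mathbb R_{\ge0}\mathbf 1+G\sum_{s'}P_{ss'}K_{s'}.$$
Start from $k_s$ and apply this inclusion for $T$ steps along the target policy. This yields non-negative payments and promised values $w_h\in K_{s_h}$ that satisfy the Bellman equation.

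Since $f\ge0$, each promise $w_h$ at step $T$ lies in the cone generated by $(1,1)$ and $(\tau_{s_h},1)$. This cone is the closure of the values of finitely supported non-negative streams from $s_h$. Continue from $h$ with such a stream whose value lies between $w_h$ and $w_h+\mathbf 1$. In addition, pay $H=\max_s\|k_s\|_\infty$ at every step from $T$ onwards.

We have built a plan from $s$ whose value along the target policy is at least $k_{s'}$ whenever the state is $s'$. Its initial value is at most $k_s+\zeta\mathbf 1$, where $\zeta=\beta^T(1+\lambda H)$. Use the plan of the starting state, and after every deviation restart with the plan of the new state. The resulting stream has finite memory. By (11), it satisfies (2) with $\epsilon-\zeta$ in place of $\epsilon$. Taking $T$ large completes the proof. □
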